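\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage{parskip,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rP}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
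\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Diffusion Models of Arbitrary Size Are Minimax Optimal\\ Under the Manifold Hypothesis in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimax guarantees for diffusion models trained on a $d$-dimensional manifold in $\R^D$ are obtained by limiting the size of the network. The guarantee that avoids a polynomial dependence on $D$ also needs an architecture built by hand from the geometry of the sample. We show that neither restriction is necessary.

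We prove a generalization inequality for denoising score matching that holds simultaneously for all denoisers varying on length scales of at least $1/\Lambda$, whatever their architecture and number of parameters. For a two-layer network with a smooth activation, $\Lambda$ is the largest norm of an incoming weight vector. Minimizing the training loss over such networks, with no upper limit on the width, gives a sampler whose $W_2$ error is at most $\Lambda^{-(\alpha+1)}+\Lambda^{d/2-1}n^{-1/2}$ up to powers of $\log n$, where $\alpha$ is the smoothness of the density. At the best $\Lambda$ this is the minimax rate $n^{-(\alpha+1)/(2\alpha+d)}$, and nothing in the bound depends on $D$. Once $\Lambda$ exceeds $n^{1/d}$ by a power of $n$, the same procedure memorizes the training set.
\end{abstract}

\section{Introduction}

Diffusion models~\cite{ho,song} generate data by learning to remove Gaussian noise. They operate in spaces of very high dimension, with networks that often have more parameters than there are training points. The unrestricted minimizer of their training loss only reproduces the training set~\cite{pidstrigach}, and yet trained models produce new samples.

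The usual explanation is the manifold hypothesis, according to which the data lie on a manifold of small dimension. To be convincing, this explanation has to name a property of the trained network that makes it generalize. The property should not deteriorate when the ambient dimension grows, or when the network is made larger.

\subsection{Related Works}

Suppose that we observe $n$ samples from a measure $\mu$ with an $\alpha$-smooth density on an unknown $\beta$-smooth manifold $M\subset\R^D$ of dimension $d\ge3$. For $\beta\ge\alpha+1$ the minimax rate in Wasserstein distance is $n^{-(\alpha+1)/(2\alpha+d)}$~\cite{divol,tangyang23}. Building on~\cite{oko}, the works~\cite{tangyang24,zhang26,fu26} show that diffusion models attain this rate in $W_1$, with prefactors that grow at least polynomially in $D$. Rates for general low-dimensional measures, which do not exploit smoothness, are given in~\cite{chakraborty}.

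Our starting point is the work of Azangulov, Rousseau and Deligiannidis~\cite{ard}. They observed that Gaussian noise is almost orthogonal to all chords of $M$, and obtained the $W_1$ rate up to logarithms when $\log D=O(\log n)$ and $\beta\ge\frac d{d-2}(\alpha+1)$. Their estimator is a mixture of small networks, each acting on the span of a few neighbouring samples. For a generic network their bound on the score error has an extra factor $D$. They conjecture that $\beta\ge\alpha+1$ suffices.

These minimax results all control the variance by counting parameters, and allow about $n^{d/(2\alpha+d)}\ll n$ of them, up to factors depending on $D$. They say nothing about larger networks. Wide networks have been analysed for data with linear structure~\cite{boffi}, in kernel and random feature regimes~\cite{han,bonnaire,latourelle}, and through a two-stage procedure on manifolds~\cite{huang26}, without reaching the minimax rate above. That smoothness of the learned score prevents memorization has been argued in~\cite{chen25,farghly}. In~\cite{shen26}, a class of smooth distance potentials is shown to recover the manifold, though not the distribution.

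\subsection{Our Contribution}

We show that one number governs generalization: the scale $\Lambda$ of the derivatives of the denoiser along the data.

\begin{enumerate}[label=(\roman*)]
\item \emph{A bound without parameter counting} (Theorem~\ref{thm:gen}). For all denoisers of scale $\Lambda$ at once, the test error is at most a constant times the excess training loss over a fixed comparator, plus the error of that comparator, plus $\Lambda^{d-2}n^{-1}\polylog n$. The architecture, the number of parameters and $D$ play no role.
\item \emph{Minimax optimality at any size} (Theorem~\ref{thm:main}(i)). Ordinary two-layer networks of unlimited width, with norm constraints and no geometric preprocessing, attain the minimax rate in $W_2$ up to logarithms. This holds for every $D$ and under the conjectured condition $\beta\ge\alpha+1$.
\item \emph{The memorization threshold} (Theorem~\ref{thm:main}(ii)). The same networks return near-copies of the training points as soon as $\Lambda$ passes $n^{1/d}$.
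\end{enumerate}

To our knowledge, (ii) is the first minimax guarantee for minimizers of the denoising loss on an unknown manifold that places no upper limit on the size of the network. The principle that the size of the weights matters more than their number goes back to Bartlett~\cite{bartlett}. The small effective dimension of analytic functions of a given bandwidth is familiar from kernel regression~\cite{yangdunson,belkin}. The difficulty here is that the denoiser has $D$ outputs, and that its inputs lie at distance $\sigma\sqrt D$ from $M$, where they do not form a low-dimensional set.

Section~\ref{sec:prelim} describes the setting and Section~\ref{sec:main} states the main results. Section~\ref{sec:hp} collects bounds on the true denoiser. Sections~\ref{sec:gen}, \ref{sec:approx} and~\ref{sec:W} treat the generalization error, the approximation error and the sampler. The longer proofs of the last two are in the appendices.

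\section{Preliminaries}\label{sec:prelim}

\subsection{Score-Matching Generative Models}

Let $\cY=\{y_1,\dots,y_n\}$ be i.i.d.\ from $\mu$, with empirical measure $\mu_n$. We write $L=\log n$, and $Z$ denotes a standard Gaussian vector in $\R^D$. Let $q_\sigma(\cdot|y)$ be the density of $y+\sigma Z$. For $X_0\sim\nu$, let $p^\nu_\sigma$ be the density of $X_0+\sigma Z$ and $\nu(\cdot|x)$ the law of $X_0$ given $X_0+\sigma Z=x$. The \emph{denoiser} is
\[
e^\nu_\sigma(x)=\int y\,\nu(dy|x)=x+\sigma^2\nabla\log p^\nu_\sigma(x),
\]
so estimating it is the same as estimating the score.

We use the signal-to-noise ratio $t=\sigma^{-2}$ as time. Given an integer $J$, put
\[
N=2^J,\qquad t_k=2^{k/N}-1\quad(0\le k\le JN),\qquad \sigma_k=t_k^{-1/2}.
\]
A \emph{model} is a sequence $f=(f_k)_{1\le k<JN}$ of measurable maps $\R^D\to\R^D$. Its training loss and its error are
\begin{align*}
\cR_n(f)&=\frac1N\sum_k\frac1n\sum_{i=1}^n\E_Z\norm{f_k(y_i+\sigma_kZ)-y_i}^2,\\
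\cE_\nu(f)&=\frac1N\sum_k\int\norm{f_k-e^\nu_{\sigma_k}}^2\,p^\nu_{\sigma_k}\,dx .
\end{align*}
The difference $\cR_n(f)-\cE_{\mu_n}(f)$ does not depend on $f$. Up to a numerical factor, $\cE_\mu$ is a Riemann sum for the normalized score matching loss $\int\sigma_u^2\,\E\norm{\hat s-s}^2du$ of the Ornstein--Uhlenbeck model studied in~\cite{ard}.

To sample, we split the steps into blocks $I_j=\{jN,\dots,(j+1)N-1\}$ and set $\rho_j=L2^{-j/2}$. Start from $\theta_0=a_0=0$. For $k\in I_j$, with independent standard Gaussians $Z_k$, let
\begin{equation}\label{eq:sampler}
\begin{gathered}
\bar e_k=\proj_{\Ball(a_j,\rho_j)}f_k(\theta_k/t_k),\qquad a_{j+1}=\frac1N\sum_{k\in I_j}\bar e_k,\\
\theta_{k+1}=\theta_k+(t_{k+1}-t_k)\bar e_k+\sqrt{t_{k+1}-t_k}\,Z_k ,
\end{gathered}
\end{equation}
where $f_0$ is read as $0$ and $\Ball$ denotes a closed Euclidean ball. The output is $a_J$, and we denote its law by $\hat\mu_f$. Without the projection, \eqref{eq:sampler} is the DDPM update for $\theta_k/t_k$, written in the coordinates of stochastic localization~\cite{montanari}. The projection is a variant of the self-consistency correction of~\cite[Section 6]{ard}.

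\subsection{Manifold Hypothesis}

Fix $d\ge3$ and $\alpha>0$, and put $\beta=\max(2,\alpha+1)$. Smoother manifolds are of course included. The $C^s$ norm bounds the operator norms of the differentials of order less than $s$, and the H\"older constant of the last one with exponent $s+1-\lceil s\rceil$.

\begin{assumption}\label{as:M}
$M\subset\Ball(0,1)\subset\R^D$ is a compact connected $d$-dimensional manifold. For each $y\in M$ there is a map $\Psi_y$ from the ball of radius $r_0$ in $T_yM$ to $(T_yM)^\perp$, with $\Psi_y(0)=0$, $d\Psi_y(0)=0$ and $\norm{\Psi_y}_{C^\beta}\le L_M$. The chart $\Phi_y(z)=y+z+\Psi_y(z)$ takes values in $M$, and its image contains $M\cap\Ball(y,r_0)$.
\end{assumption}

\begin{assumption}\label{as:mu}
$\mu$ has a density $p$ with respect to the volume measure of $M$, with $0<p_{\min}\le p\le p_{\max}$ and $\norm{p\circ\Phi_y}_{C^\alpha}\le L_\mu$ for all $y\in M$.
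\end{assumption}

Assumption~\ref{as:M} follows from the usual bounds on the reach and on the charts~\cite{divol,ard}. After decreasing $r_0$, all charts are $2$-Lipschitz. We use three standard consequences, which are recalled in Appendix~\ref{app:geom}.
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} $\mu(\Ball(y,r))\asymp r^d$ for $y\in M$ and $r\le2$. For $\epsilon\le R$, the set $M\cap\Ball(y,R)$ has an $\epsilon$-net of size at most $(CR/\epsilon)^d$.
\item\label{G2} The density $\pi_y$ of $\mu$ in the chart $\Phi_y$ satisfies $\norm{\log\pi_y}_{C^\alpha}\le C$.
\item\label{G3} For $\varphi\in C^1(M)$ and $r>0$,
\[
\Var_\mu\varphi\le C\!\int|\nabla\varphi|^2d\mu,\qquad
\iint_{\norm{y-y'}\le r}(\varphi(y)-\varphi(y'))^2\,d\mu\,d\mu\le Cr^{d+2}\!\int|\nabla\varphi|^2d\mu .
\]
\end{enumerate}
Let $\cS=\{(y-y')/\norm{y-y'}:y\ne y'\in M\}$ be the set of secant directions, and let $\cK$ be its closed convex hull. Both sets are symmetric. Define the seminorm $\zeta(x)=\sup_{v\in\cS}\ip xv\le\norm x$.

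\subsection{Notation}

The constants $c,C>0$, and the constants and exponents in $\polylog n$, may depend on the parameters in Assumptions~\ref{as:M} and~\ref{as:mu} and on $\gamma$, $A$ and $\phi$ below. All statements hold for $n\ge n_0$, where $n_0$ has the same dependence. \emph{None of them depends on $D$ or on the width of a network.} A quantity is \emph{negligible} if it is at most $Ce^{-cL^2}$. The letter $\nu$ always stands for $\mu$ or for a realization of $\mu_n$.

\section{Generalization of Networks of Arbitrary Size}\label{sec:main}

Fix $\gamma>0$ and set
\[
\Lambda=n^\gamma,\qquad J=\lfloor2(\alpha+1)\log_2\Lambda\rfloor .
\]
Then $J\le CL$ and $\Lambda^{-\beta}\le2^{-J/2}\le\sigma_k\le n^C$ for $1\le k\le JN$.

\subsection{Construction of the estimator}

\begin{definition}\label{def:reg}
A smooth map $u:\R^D\to\R^D$ is \emph{$(\Lambda,B)$-regular} if it is $B\Lambda$-Lipschitz and
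\[
\norm{\partial_v^mu(x)}\le B\,m!\,\Lambda^m\qquad\text{for all }x\in\R^D,\ v\in\cK,\ m\ge1 .
\]
A model is regular if every $f_k$ is. No relation between different $f_k$ is required.
\end{definition}

It suffices to check the bound for all $\norm v\le1$, which requires no knowledge of $M$. The amplitude $B$ will enter only through $\log B$.

Let $\phi:\R\to\R$ be a non-affine activation. We assume that it extends holomorphically to the strip $|\mathrm{Im}\,z|\le1$, that $|\phi'|\le C_\phi$ on this strip, and that $|\phi''(t)|\le C_\phi e^{-|t|/2}$ on $\R$. Examples are $\tanh$, the sigmoid, softplus, SiLU and GELU.

\begin{example}\label{ex:nets}
Let $\cN(\Lambda,B,w)$ be the class of two-layer networks of width $w$,
\[
f_k(x)=\sum_{j=1}^wb_j\,\phi(\ip{\omega_j}x+c_{j,k}),\qquad \max_j\norm{\omega_j}\le\Lambda,\qquad\sum_j\norm{b_j}\le B .
\]
The noise level enters only through the biases. Cauchy's estimate gives $|\phi^{(m)}|\le C_\phi(m-1)!$ on $\R$, so these models are $(\Lambda,C_\phi B)$-regular for every $w$.

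The class $\cN^+(\Lambda,B,w)$ adds to each $f_k$ one softmax unit
\[
\sum_{j\le w}v_{j,k}\operatorname{softmax}_j\big((\ip{\omega_{i,k}'}x+c_{i,k}')_{i\le w}\big),\qquad\norm{v_{j,k}}\le1,\quad\norm{\omega_{i,k}'}\le\Lambda/2 .
\]
Such a unit is $(\Lambda,5)$-regular, by the scalar form of the coefficient bound in Lemma~\ref{lem:ratio}.
\end{example}

\begin{example}
Insert $m$ further hidden layers of any width, whose rows have $\ell_1$ norm at most $\kappa\ge1/C_\phi$. Put $\Lambda'=(C_\phi\kappa)^m\Lambda$. If $x$ is moved to $x+zv$ with $\norm v\le1$ and $z\in\mathbb C$, $|z|\le1/\Lambda'$, then every preactivation moves by at most $1$. By Cauchy's estimate the network is $(\Lambda',C_\phi B)$-regular.
\end{example}

\begin{definition}\label{def:adm}
Fix $A\ge1$. A class $\cF$ of models is \emph{admissible} if
\begin{enumerate}[label=(\alph*)]
\item all its members are $(A\Lambda,\exp(L^A))$-regular, and
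\item it contains $\cN(\Lambda,B_0,B_0)$ with $B_0=\lceil\exp(L^{4d+2})\rceil$, or it contains $\cN^+(\Lambda,B_0,B_0)$ with $B_0=\lceil n^{C_0}\rceil$. Here $C_0$ is the constant of Theorem~\ref{thm:approx}.
\end{enumerate}
\end{definition}

Condition (b) is a lower bound on the size of the class, and there is no upper bound. For $A\ge4d+3$, the union of $\cN(\Lambda,B_0,w)$ over all widths $w$ is admissible. So is the class of all models satisfying (a).

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:M} and~\ref{as:mu} hold in any ambient dimension $D$, and let $\cF$ be admissible. Let $\hat f\in\cF$ be any estimator with
\[
\cR_n(\hat f)\le\inf_{f\in\cF}\cR_n(f)+\Lambda^{-2(\alpha+1)},
\]
and write $\hat\mu=\hat\mu_{\hat f}$.
\begin{enumerate}[label=(\roman*)]
\item If $\gamma<1/d$, there is an event $\Omega$ of probability at least $1-n^{-2}$ such that
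\[
\E\big[\cE_\mu(\hat f)\ind_\Omega\big]+\E\,W_2^2(\hat\mu,\mu)\le\Big(\Lambda^{-2(\alpha+1)}+\frac{\Lambda^{d-2}}n\Big)\polylog n .
\]
In particular, $\gamma=1/(2\alpha+d)$ gives
\[
\E\,W_2(\hat\mu,\mu)\le n^{-\frac{\alpha+1}{2\alpha+d}}\polylog n .
\]
\item For every $\gamma$ and every sample, $W_1(\hat\mu,\mu_n)\le\Lambda^{-1}\polylog n$. If $\gamma>1/d$, then
\[
\int\dist(x,\cY)\,\hat\mu(dx)=o(n^{-1/d})\qquad\text{and}\qquad W_1(\hat\mu,\mu)\ge cn^{-1/d}.
\]
\end{enumerate}
\end{theorem}

The rate in (i) is minimax up to logarithms, even when $M$ is known~\cite{divol,tangyang23}. For $\frac1{d(\alpha+1)}<\gamma<\frac1d$, part (i) gives an error $o(n^{-1/d})$. Generated points are then as far from the training set, on average, as fresh data. For $\gamma>1/d$ they are near-copies of training points. The transition therefore takes place at $\Lambda=n^{1/d}$, at every width allowed by Definition~\ref{def:adm}.

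The core of the proof is the following inequality. It does not assume that $f$ minimizes anything.

\begin{theorem}\label{thm:gen}
Let $\gamma<1/d$, and let ``regular'' mean $(A\Lambda,\exp(L^A))$-regular. There are a constant $C_1$ and an event $\Omega$ of probability at least $1-n^{-2}$ with the following property. For each deterministic regular model $g$ there is a random variable $\Xi\ge0$ with
\[
\E\,\Xi\le C\,\cE_\mu(g)+\frac{\Lambda^{d-2}}n\polylog n
\]
such that on $\Omega$, simultaneously for all regular models $f$,
\[
\cE_\mu(f)\le C_1\big(\cR_n(f)-\cR_n(g)\big)+\Xi .
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:gen} applies to the output of any training algorithm. Suppose that a two-layer network has polynomial width, that its incoming weights are kept in $\Ball(0,\Lambda)$, and that its outgoing weights start bounded and take polynomially many bounded steps. Then it is regular automatically. Moreover, only $\zeta(\omega_j)$ matters in the derivative bounds. Components of $\omega_j$ orthogonal to the data affect only the Lipschitz constant, and so enter logarithmically.
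\end{remark}

\subsection{Proof sketch}

We regard the noise as part of the \emph{output}. A map $u$ defines the function $y\mapsto u(y+\sigma\,\cdot)$ from $M$ to the Hilbert space of square-integrable functions of $Z$. All of the high dimension is now in the target space, and the domain is $d$-dimensional.

If $u$ is regular, this function is essentially a piecewise polynomial spanned by $\Lambda^d\polylog n$ scalar basis functions. Its coefficients are arbitrary elements of the Hilbert space. In such a regression problem the variance is the number of basis functions, times the energy of the regression noise, divided by $n$. The dimension of the target does not appear.

The regression noise $y-e^\mu_\sigma(y+\sigma Z)$ has energy about $\sigma^2$, and not $\sigma^2D$, by the localization phenomenon found in~\cite{ard}. So the variance is $\sigma^2\Lambda^d/n$. For $\sigma\ge1/\Lambda$ the noise itself limits the resolution, and the variance is $\sigma^{2-d}/n$. Both expressions are at most $\Lambda^{d-2}/n$ in their ranges.

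\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Theorem~\ref{thm:approx} provides a deterministic $g\in\cF$ with $\cE_\mu(g)\le\Lambda^{-2(\alpha+1)}\polylog n$. Theorem~\ref{thm:gen} then bounds $\E[\cE_\mu(\hat f)\ind_\Omega]$. On $\Omega$ we apply Theorem~\ref{thm:W}. Off $\Omega$ we use $\norm{a_J}\le\sum_j\rho_j\le4L$.

(ii) Minimizing $\cR_n$ is the same as minimizing $\cE_{\mu_n}$. By Theorem~\ref{thm:approx}, $\cE_{\mu_n}(\hat f)\le\Lambda^{-2}\polylog n$, and Theorem~\ref{thm:W} gives the bound on $W_1(\hat\mu,\mu_n)$. The function $\dist(\cdot,\cY)$ is $1$-Lipschitz and vanishes on $\cY$. Its integral under $\mu$ is at least $cn^{-1/d}$ by~\ref{G1}. The remaining claims follow.
\end{proof}

\section{High Probability Bounds on the Denoiser}\label{sec:hp}

The first two lemmas are variants of the bounds in~\cite[Section 4]{ard}. For covering numbers of secants, see also~\cite{eftekhari}. We use Dudley's bound and Gaussian concentration as stated in~\cite{vershynin}.

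\begin{lemma}\label{lem:secant}
We have $\rP(\zeta(Z)>C+u)\le e^{-u^2/2}$ for $u>0$. There is an orthogonal projection $\Pi$ of rank at most $C$ such that $\norm{\Pi(y-y')}\ge\frac12\norm{y-y'}$ for all $y,y'\in M$.
\end{lemma}
\begin{proof}
For small $\epsilon$, take an $\epsilon^2$-net of $M$. If $\norm{y-y'}\ge3\epsilon$, the direction of $y-y'$ is within $C\epsilon$ of a secant direction of the net. Otherwise both points lie in the chart of a net point at distance at most $4\epsilon$, and the direction is within $C\epsilon$ of a unit tangent vector at that point. So $\cS$ has an $\epsilon$-net of size $(C/\epsilon)^{4d}$. Dudley's bound gives $\E\zeta(Z)\le C$, and $\zeta$ is $1$-Lipschitz. Let $\Pi$ project onto the span of a $\frac12$-net of $\cS$.
\end{proof}

\begin{lemma}\label{lem:loc}
Let $\sigma\ge2^{-J/2}$, $y\in\supp\nu$ and $x=y+\sigma z$. Then
\[
\int e^{\norm{y'-y}^2/4\sigma^2}\,\nu(dy'|x)\le e^{CL+2\zeta(z)^2},\qquad
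\norm{e^\nu_\sigma(x)-y}^2\le4\sigma^2\big(CL+2\zeta(z)^2\big).
\]
\end{lemma}
\begin{proof}
Put $u=\norm{y'-y}/\sigma$ and $\zeta=\zeta(z)$. The ratio $q_\sigma(x|y')/q_\sigma(x|y)$ lies between $e^{-\zeta u-u^2/2}$ and $e^{\zeta u-u^2/2}$. For both choices of $\nu$ we have $\nu(\Ball(y,\sigma))\ge e^{-CL}$. So the $\nu$-integral of the ratio is at least $e^{-CL-\zeta-1/2}$. The first claim follows from $\zeta u-u^2/4\le\zeta^2$, and the second from Jensen's inequality.
\end{proof}

In particular, writing $e=e^\mu_\sigma$ and $s=\min(\sigma,1)$,
\begin{equation}\label{eq:fourth}
\big(\E\norm{e(y+\sigma Z)-y}^4\big)^{1/2}\le CLs^2\qquad(y\in M).
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $\sigma\ge2^{-J/2}$ and $X_0\sim\mu$. For $y\in M$ and $\varphi\in C^1(M)$,
\begin{gather}
\int\norm{y-e(x)}^2\,\frac{q_\sigma(x|y)^2}{p^\mu_\sigma(x)}\,dx\le CLs^{2-d},\label{eq:chi}\\
\E\Var\big(\varphi(X_0)\mid X_0+\sigma Z\big)\le C\sigma^2\int|\nabla\varphi|^2d\mu .\label{eq:poinc}
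\end{gather}
\end{lemma}
\begin{proof}
Let $\bar y$ be the barycentre of $\mu$ restricted to $\Ball(y,\sigma)$, so that $\norm{\bar y-y}\le\sigma$. Jensen's inequality on this ball gives
\begin{equation}\label{eq:jensen}
p^\mu_\sigma(x)\ge\mu(\Ball(y,\sigma))\,e^{-1/2}q_\sigma(x|\bar y)\ge cs^dq_\sigma(x|\bar y)\qquad\text{for all }x .
\end{equation}
Under $q_\sigma(\cdot|y)$, the ratio $q_\sigma(\cdot|y)/q_\sigma(\cdot|\bar y)$ has second moment at most $e^3$. So \eqref{eq:chi} follows from Cauchy--Schwarz and \eqref{eq:fourth}.

For $\sigma\ge1$, \eqref{eq:poinc} follows from the first part of~\ref{G3}. For $\sigma<1$, its left side equals $\frac12\iint(\varphi(y)-\varphi(y'))^2k(y,y')\,d\mu\,d\mu$, where $k(y,y')=\int q_\sigma(x|y)q_\sigma(x|y')/p^\mu_\sigma(x)\,dx$. Bound the denominator by the geometric mean of \eqref{eq:jensen} at $y$ and at $y'$. Then use the identity
\[
\int\prod_iq_\sigma(x|x_i)^{\lambda_i}\,dx=\exp\Big(-\frac1{2\sigma^2}\sum_{i<j}\lambda_i\lambda_j\norm{x_i-x_j}^2\Big),\qquad\sum_i\lambda_i=1,
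\]
with the points $y,y',\bar y,\bar y'$ and the weights $1,1,-\frac12,-\frac12$. For $u=\norm{y-y'}/\sigma$, the sum divided by $\sigma^2$ is at least
\[
u^2-1-(u+1)^2+\tfrac14(u-2)_+^2\ge u^2/8-C .
\]
Hence $k\le C\sigma^{-d}e^{-u^2/16}$. Apply~\ref{G3} with $r=i\sigma$ and sum over $i\ge1$.
\end{proof}

\section{Generalization Error}\label{sec:gen}

This section proves Theorem~\ref{thm:gen}. Put $\ell=L^A$, $q=\lceil\ell\rceil$ and $h=1/(\ell\Lambda)$. Fix a step $k$, and write $\sigma=\sigma_k$, $e=e^\mu_\sigma$ and $u=f_k-g_k$. The map $u$ is $(A\Lambda,2e^\ell)$-regular.

Let $\HH$ be the Hilbert space of $\R^D$-valued square-integrable functions of $Z$. For $y\in\R^D$ define
\[
u[y]=u(y+\sigma Z)\in\HH,\qquad\xi(y)=y-e[y]\in\HH .
\]
Let $P$ and $P_n$ denote integration in $y$ under $\mu$ and $\mu_n$, and put $\norm u_\mu^2=P\norm{u[y]}_\HH^2$. Since $e$ is a conditional expectation,
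\begin{equation}\label{eq:orth}
P\ip{u[y]}{\xi(y)}_\HH=0 .
\end{equation}

\paragraph{Step 1: small shifts.}
We claim that if $\norm{y-y'}\le C\sigma/\ell$, then
\begin{equation}\label{eq:shift}
\norm{u[y]}_\HH^2\le3\norm{u[y']}_\HH^2+n^{-2}.
\end{equation}
Put $v=(y-y')/\sigma$ and $\lambda(z)=\exp(\ip zv-\norm v^2/2)$. For every integrable $F$,
\begin{equation}\label{eq:CM}
\E F(y+\sigma Z)=\E\big[F(y'+\sigma Z)\lambda(Z)\big].
\end{equation}
Splitting according to whether $\lambda\le2$ gives
\[
\norm{u[y]}_\HH^2\le2\norm{u[y']}_\HH^2+\norm{u[y']}_{L^4}^2\,\norm{\lambda\ind_{\lambda>2}}_{L^2}.
\]
The last factor is at most $Ce^{-c\ell^2}$, because $\norm v\le C/\ell$. The scalar function $z\mapsto\norm{u(y'+\sigma z)}$ is $n^Ce^\ell$-Lipschitz. So Gaussian concentration gives $\norm{u[y']}_{L^4}\le\norm{u[y']}_\HH+n^Ce^\ell$. As $\ell\ge L$, this proves \eqref{eq:shift}.

\paragraph{Step 2: piecewise polynomials.}
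Let $(o_j)$ be a maximal $h$-separated subset of $M$, and let $U_j$ be the image under $\Phi_{o_j}$ of the ball of radius $h$. By~\ref{G1} there are at most $Ch^{-d}$ such patches. They cover $M$ with bounded overlap. Let $V_j$ be the space of polynomials of degree at most $\lceil\beta\rceil q$ in the chart coordinate on $U_j$, extended by zero.

We construct a point $y^*\in\R^D$ for each $y\in U_j$, not depending on $u$, and a polynomial $T_j\in V_j\otimes\HH$, such that
\begin{equation}\label{eq:patch}
\norm{y-y^*}\le C\sigma/\ell,\qquad\norm{u[y^*]-T_j(y)}_\HH\le n^{-1}\qquad(y\in U_j).
\end{equation}
If $\sigma\ge1/\Lambda$, take $y^*=o_j$ and $T_j=u[o_j]$.

If $\sigma<1/\Lambda$, fix a set of nodes in the unit ball of $\R^d$ that is unisolvent for polynomials of degree $\lceil\beta\rceil-1$. Let $\Phi^*_j$ interpolate $\Phi_{o_j}$ at these nodes scaled by $h$. For $y=\Phi_{o_j}(z)$ put $y^*=\Phi_j^*(z)$. The Lebesgue constant of the interpolation is bounded, which has two consequences. First, $\norm{y-y^*}\le Ch^\beta\le C\sigma/\ell$, since $\sigma\ge\Lambda^{-\beta}$. Second, $y^*-o_j$ is a combination, with bounded coefficients, of chords of length at most $2h$. Hence $y^*-o_j\in Ch\,\cK$. Define
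\[
T_j(y)=\sum_{m<q}\frac1{m!}\,\partial^m_{y^*-o_j}u(o_j+\sigma Z).
\]
This belongs to $V_j\otimes\HH$. By regularity, the Taylor remainder is at most $2e^\ell(C/\ell)^q\le n^{-1}$ for every value of $Z$. This proves \eqref{eq:patch}.

\paragraph{Step 3: the empirical norm controls the true norm.}
Let $\Omega$ be the event that $P_nT^2\ge\frac12PT^2$ for all $j$ and all $T\in V_j$. It depends neither on $k$ nor on $f$ and $g$.

Markov's inequality for polynomials on a ball gives $|\nabla T|\le Cq^2h^{-1}\sup|T|$. So $|T|\ge\frac12\sup|T|$ on a set of $\mu$-measure at least $c(h/q^2)^d$. Therefore $\sup T^2\le R\,PT^2$, with $R=Cq^{2d}h^{-d}$. Equivalently, an $L^2(\mu)$-orthonormal basis of $V_j$ satisfies $\sum_a\psi_a^2\le R$.

The matrix Chernoff bound~\cite{tropp} states that an average of $n$ i.i.d.\ positive semidefinite $m\times m$ matrices, with mean $I$ and norm at most $R$, has an eigenvalue below $\frac12$ with probability at most $me^{-n/8R}$. We apply it to the Gram matrix of each basis, as in~\cite{cohen}. Since $n/R\ge n^{1-\gamma d}/\polylog n$ and $\gamma<1/d$, a union bound gives $\rP(\Omega)\ge1-n^{-2}$.

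Expanding in an orthonormal basis of $\HH$ shows that, on $\Omega$,
\[
P_n\norm T_\HH^2\ge\tfrac12P\norm T_\HH^2\qquad\text{for all }T\in V_j\otimes\HH .
\]
By \eqref{eq:shift} and \eqref{eq:patch}, the quantities $\norm{u[y]}_\HH^2+n^{-2}$ and $\norm{T_j(y)}_\HH^2+n^{-2}$ are comparable on $U_j$. Summing over the patches and using the bounded overlap gives
\begin{equation}\label{eq:iso}
\norm u_\mu^2\le C\big(P_n\norm{u[y]}_\HH^2+n^{-2}\big)\qquad\text{on }\Omega .
\end{equation}

\paragraph{Step 4: the noise term.}
We construct a random variable $\Gamma_k$, not depending on $u$, such that
\begin{equation}\label{eq:mult}
\big|P_n\ip{u[y]}{\xi(y)}_\HH\big|\le C\Gamma_k\big(\norm u_\mu+n^{-1}\big)+Cn^{-1},\qquad
\E\Gamma_k^2\le\frac{\Lambda^{d-2}}n\polylog n .
\end{equation}

Suppose first that $\sigma\ge1/\Lambda$. Put $b_n(x)=\frac1n\sum_i(y_i-e(x))q_\sigma(x|y_i)$. For each $x$ this is an average of centred i.i.d.\ vectors. The left side of \eqref{eq:mult} equals $|\int\ip u{b_n}dx|$. This is at most $\Gamma_k\norm u_\mu$, where $\Gamma_k^2=\int\norm{b_n}^2/p^\mu_\sigma\,dx$. By \eqref{eq:chi}, $\E\Gamma_k^2\le CL\Lambda^{d-2}/n$.

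Now suppose that $\sigma<1/\Lambda$. Choose a measurable partition of $M$ into sets $Q_j\subset U_j$, and define $y^*$ through the patch $U_j$ when $y\in Q_j$. Let $T=\sum_j\ind_{Q_j}T_j$, and let $V$ be the span of the spaces $\ind_{Q_j}V_j$. Then $\dim V\le Cq^dh^{-d}$.

With $v$ and $\lambda$ as in Step 1 for $y'=y^*$, define $\tilde\xi(y)=(y-e(y^*+\sigma Z))\lambda(Z)\in\HH$. By \eqref{eq:CM} we have the exact identity
\[
\ip{u[y]}{\xi(y)}_\HH=\ip{u[y^*]}{\tilde\xi(y)}_\HH .
\]
By \eqref{eq:CM} again, Cauchy--Schwarz and \eqref{eq:fourth},
\[
\norm{\tilde\xi(y)}_\HH^2=\E\big[\norm{y-e(y+\sigma Z)}^2\lambda(Z+v)\big]\le CL\sigma^2 .
\]
Together with \eqref{eq:orth} and \eqref{eq:patch}, this gives
\[
P_n\ip{u[y]}{\xi(y)}_\HH=(P_n-P)\ip T{\tilde\xi}_\HH+O(n^{-1}).
\]
Write $T=\sum_a\psi_a\tau_a$, where $(\psi_a)$ is an $L^2(\mu)$-orthonormal basis of $V$ and $\tau_a\in\HH$. By Cauchy--Schwarz,
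\[
\big|(P_n-P)\ip T{\tilde\xi}_\HH\big|\le\Gamma_k\big(P\norm T_\HH^2\big)^{1/2},\qquad
\Gamma_k^2=\sum_a\norm{(P_n-P)(\psi_a\tilde\xi)}_\HH^2 .
\]
As in Step 3, $(P\norm T_\HH^2)^{1/2}\le C(\norm u_\mu+n^{-1})$. Finally,
\[
\E\Gamma_k^2\le\frac1n\sum_aP\big(\psi_a^2\norm{\tilde\xi}_\HH^2\big)\le\frac{CL\sigma^2\dim V}n\le CL\ell^{2d}\,\frac{\Lambda^{d-2}}n .
\]
This proves \eqref{eq:mult}.

\paragraph{Step 5: conclusion.}
Let $r_k(f)=P_n\norm{f_k[y]-y}_\HH^2$, so that $\cR_n=\frac1N\sum_kr_k$. Put $\Theta_k=P_n\norm{(e-g_k)[y]}_\HH^2$, whose expectation is $\norm{e-g_k}_\mu^2$. On $\Omega$,
\begin{align*}
r_k(f)-r_k(g)&=P_n\norm{u[y]}_\HH^2-2P_n\ip{u[y]}{(e-g_k)[y]}_\HH-2P_n\ip{u[y]}{\xi(y)}_\HH\\
&\ge\tfrac12P_n\norm{u[y]}_\HH^2-2\Theta_k-2\big|P_n\ip{u[y]}{\xi(y)}_\HH\big|\\
&\ge c\norm u_\mu^2-C\big(\Theta_k+\Gamma_k^2+n^{-1}\big),
\end{align*}
by \eqref{eq:iso}, \eqref{eq:mult} and Young's inequality. The constant $c$ can be taken the same for all $k$. Now use $\norm{f_k-e}_\mu^2\le2\norm u_\mu^2+2\norm{g_k-e}_\mu^2$, sum over $k$ and divide by $N$. The theorem follows with $C_1=2/c$ and
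\[
\Xi=2\cE_\mu(g)+\frac CN\sum_k\big(\Theta_k+\Gamma_k^2+n^{-1}\big),
\]
since there are fewer than $JN\le CLN$ steps.\qed

\section{Approximation of the Denoiser}\label{sec:approx}

The true score blows up as $\sigma\to0$, and at level $\sigma$ the posterior has width $\sigma$. One might therefore expect to need weights of size $1/\sigma$. The next theorem shows that, for the denoiser, a single bound $\Lambda$ serves at all noise levels.

\begin{theorem}\label{thm:approx}
For every $\gamma>0$ there is a constant $C_0$ such that each of the two classes in Definition~\ref{def:adm}(b) has the following properties. It contains a model $g$ with
\[
\cE_\mu(g)\le\Lambda^{-2(\alpha+1)}\polylog n ,
\]
and for every sample it contains a model $g'$ with $\cE_{\mu_n}(g')\le\Lambda^{-2}\polylog n$.
\end{theorem}

The proof is in Appendix~\ref{app:approx}. We build the approximation inside an algebra of band-limited functions, in which products, partitions of unity and posterior means have explicit costs. We then convert it into a network by the sampling argument of Maurey and Barron~\cite{barron}. The separation into small and large noise, and the use of polynomial patches, follow~\cite{tangyang24,ard}.

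\section{Wasserstein Convergence}\label{sec:W}

A large network may be wrong on a small set of inputs, and its Lipschitz constant may be huge. We therefore need a bound on the sampler that uses only the error $\cE_\nu$. In particular, we cannot impose the tail condition of~\cite[Theorem 6.1]{ard}.

\begin{theorem}\label{thm:W}
For every model $f$,
\[
W_2^2(\hat\mu_f,\mu)\le CL^2\big(\cE_\mu(f)+2^{-J}\big),\qquad
W_1^2(\hat\mu_f,\mu_n)\le CL^2\big(\cE_{\mu_n}(f)+2^{-J}\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:W}. It develops the blockwise comparison of~\cite{oko,ard}. We stop the sampler when its likelihood ratio reaches $2$ or when the projection becomes harmful, and compare the stopped law with $\mu$ in a negative Sobolev norm.

\section{Conclusion and Future work}

Under the manifold hypothesis, the statistical behaviour of a diffusion model is governed by the length scale on which its denoiser varies. The number of parameters and the ambient dimension do not enter. The scale $n^{-1/(2\alpha+d)}$ gives the minimax rate, and scales polynomially below $n^{-1/d}$ give memorization.

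The results have limits. We do not show that gradient descent reaches a near-minimal training loss; Theorem~\ref{thm:gen} only converts such a guarantee into a statistical one. For plain two-layer networks our approximation needs quasi-polynomial width, and polynomial width is obtained only with the softmax unit. The activation must be analytic, the sampler uses a projection, the optimal $\Lambda$ depends on $\alpha$ and $d$, and the logarithmic exponents grow with $d$. It would be interesting to know whether unconstrained training keeps the scale of the denoiser below $n^{1/d}$ for a long time, as the delayed memorization observed in~\cite{bonnaire} suggests.

\begin{thebibliography}{99}\small
\bibitem{ard} I.~Azangulov, J.~Rousseau and G.~Deligiannidis. Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804.
\bibitem{barron} A.~R.~Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 1993.
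\bibitem{bartlett} P.~L.~Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. \emph{IEEE Trans. Inform. Theory} 44, 1998.
\bibitem{belkin} M.~Belkin. Approximation beats concentration? An approximation view on inference with smooth radial kernels. \emph{COLT}, 2018.
\bibitem{boffi} N.~M.~Boffi, A.~Jacot, S.~Tu and I.~Ziemann. Shallow diffusion networks provably learn hidden low-dimensional structure. \emph{ICLR}, 2025.
\bibitem{bonnaire} T.~Bonnaire, R.~Urfin, G.~Biroli and M.~M\'ezard. Why diffusion models don't memorize: the role of implicit dynamical regularization in training. \emph{NeurIPS}, 2025.
\bibitem{chakraborty} S.~Chakraborty, Q.~Berthet and P.~L.~Bartlett. Generalization properties of score-matching diffusion models for intrinsically low-dimensional data. arXiv:2603.03700.
\bibitem{chen25} Z.~Chen. On the interpolation effect of score smoothing in diffusion models. Preprint, 2025.
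\bibitem{cohen} A.~Cohen, M.~A.~Davenport and D.~Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.} 13, 2013.
\bibitem{divol} V.~Divol. Measure estimation on manifolds: an optimal transport approach. \emph{Probab. Theory Related Fields} 183, 2022.
\bibitem{eftekhari} A.~Eftekhari and M.~B.~Wakin. New analysis of manifold embeddings and signal recovery from compressive measurements. \emph{Appl. Comput. Harmon. Anal.} 39, 2015.
\bibitem{farghly} T.~Farghly, P.~Potaptchik, S.~Howard, G.~Deligiannidis and J.~Pidstrigach. Diffusion models and the manifold hypothesis: log-domain smoothing is geometry adaptive. Preprint, 2025.
\bibitem{fu26} G.~Fu, T.~Suzuki, W.~S.~Lee and A.~Nitanda. Intrinsic Wasserstein rates for score-based generative models on smooth manifolds. arXiv:2605.15822.
\bibitem{han} Y.~Han, M.~Razaviyayn and R.~Xu. Neural network-based score estimation in diffusion models: optimization and generalization. \emph{ICLR}, 2024.
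\bibitem{ho} J.~Ho, A.~Jain and P.~Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem{huang26} W.~Huang, A.~Han, M.~Bai, H.~Zhou, Q.~Zhang, T.~Suzuki and K.~Fukumizu. Provably learning diffusion models under the manifold hypothesis: collapse and refine. arXiv:2605.20235.
\bibitem{latourelle} H.~Latourelle-Vigeant, S.~Chewi, A.-A.~Pooladian, J.~Sous and T.~Misiakiewicz. Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938.
\bibitem{montanari} A.~Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
\bibitem{oko} K.~Oko, S.~Akiyama and T.~Suzuki. Diffusion models are minimax optimal distribution estimators. \emph{ICML}, 2023.
\bibitem{peyre} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24, 2018.
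\bibitem{pidstrigach} J.~Pidstrigach. Score-based generative models detect manifolds. \emph{NeurIPS}, 2022.
\bibitem{shen26} Z.~Shen, Y.-P.~Hsieh and N.~He. Manifold generalization provably proceeds memorization in diffusion models. arXiv:2603.23792.
\bibitem{song} Y.~Song, J.~Sohl-Dickstein, D.~P.~Kingma, A.~Kumar, S.~Ermon and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem{tangyang23} R.~Tang and Y.~Yang. Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. \emph{Ann. Statist.} 51, 2023.
\bibitem{tangyang24} R.~Tang and Y.~Yang. Adaptivity of diffusion models to manifold structures. \emph{AISTATS}, 2024.
\bibitem{tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
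\bibitem{yangdunson} Y.~Yang and D.~B.~Dunson. Bayesian manifold regression. \emph{Ann. Statist.} 44, 2016.
\bibitem{zhang26} Z.~Zhang, K.~Huang, T.~Zhao, M.~Wang and M.~Chen. Diffusion model for manifold data: score decomposition, curvature, and statistical complexity. arXiv:2603.20645.
\end{thebibliography}

\appendix

\section{Geometric Results}\label{app:geom}

We verify \ref{G1}--\ref{G3}. The chart density is
\[
\pi_y=(p\circ\Phi_y)\,\det(I_d+d\Psi_y^Td\Psi_y)^{1/2}.
\]
The entries of the $d\times d$ matrix are inner products of derivatives of $\Psi_y$. So their $C^{\beta-1}$ norms are bounded independently of $D$. Since $\beta-1\ge\alpha$ and $\pi_y\ge p_{\min}$, this gives~\ref{G2}.

The charts are bi-Lipschitz, so $\mu(\Ball(y,r))\asymp r^d$ for $r\le r_0$, and hence for $r\le2$. A packing argument gives the bound on nets in~\ref{G1}.

For~\ref{G3}, cover $M$ by at most $C$ balls of radius $r_0/4$ centred on $M$. If $r\le r_0/4$, any two points at distance at most $r$ lie in the chart of one of the centres. In that chart, write $\varphi(z+w)-\varphi(z)=\int_0^1\ip{\nabla\varphi(z+tw)}w\,dt$ and integrate the square over $z$ and over $|w|\le r$. This gives the second inequality for such $r$.

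The Euclidean Poincar\'e inequality holds in each chart. By connectedness, any two of the charts are joined by a chain of at most $C$ charts whose consecutive overlaps have measure at least $c$. Comparing the averages of $\varphi$ along the chain gives the first inequality. The first inequality implies the second for $r>r_0/4$.

\section{Denoiser Approximation by Neural Networks}\label{app:approx}

\subsection{Band-limited functions}

Let $\cB(\lambda)$ be the set of real-valued or $\R^D$-valued functions $g(x)=\int e^{i\ip\omega x}\mathsf m(d\omega)$, where $\mathsf m$ is a complex scalar or vector measure supported in $\Ball(0,\lambda)$. We call $\lambda$ the bandwidth, and write $\norm g_*$ for the total variation of $\mathsf m$. Then $\norm g_\infty\le\norm g_*$. Under products, bandwidths add and norms are submultiplicative.

Let $\mathsf a(s)=\sum_{i\le L^2}c_i\sin^{2i+1}s$, where the $c_i\ge0$ are the Taylor coefficients of $\arcsin$. Their sum is less than $2$. If $l$ is an affine function with gradient of norm at most $\lambda$, then
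\begin{equation}\label{eq:arcsin}
\mathsf a(l)\in\cB(3L^2\lambda),\qquad\norm{\mathsf a(l)}_*\le2,\qquad|\mathsf a(l)-l|\text{ is negligible where }|l|\le\tfrac12 .
\end{equation}

\begin{lemma}[Posterior means]\label{lem:ratio}
Let $\varrho$ be a probability measure. Let $F_u,S_u\in\cB(\lambda)$ be vector-valued and scalar, measurable in $u$, with norms at most $\kappa_F$ and $\kappa_S$. For each $q\ge1$ there is $F\in\cB((q+1)\lambda)$ with $\norm F_*\le5\kappa_F\sum_{i\le q}(2\kappa_S)^i$ and with the following property. At every $x$ where $\eta=\sup_u|S_u(x)|\le\frac14$,
\[
\Big\lVert F(x)-\frac{\int F_u(x)e^{S_u(x)}\varrho(du)}{\int e^{S_u(x)}\varrho(du)}\Big\rVert\le10\,(2\eta)^{q+1}\sup_u\norm{F_u(x)} .
\]
\end{lemma}
\begin{proof}
Expand $\int F_ue^{tS_u}d\varrho\big/\int e^{tS_u}d\varrho=\sum_iH_it^i$, using the geometric series for the denominator. The coefficient $H_i$ is a sum of products of one moment $\int F_uS_u^jd\varrho$ and several moments $\int S_u^{j'}d\varrho$, of total degree $i$ in $S$. So $H_i\in\cB((i+1)\lambda)$. Its norm is at most the $i$th Taylor coefficient of $\kappa_Fe^{\kappa_St}/(2-e^{\kappa_St})$. Evaluating this series at $t=1/(2\kappa_S)$ gives $\norm{H_i}_*\le5\kappa_F(2\kappa_S)^i$. The same computation at a fixed $x$ gives $\norm{H_i(x)}\le5(2\eta)^i\sup_u\norm{F_u(x)}$. Take $F=\sum_{i\le q}H_i$.
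\end{proof}

\begin{lemma}[Partitions of unity]\label{lem:pou}
Let $P$ be an orthogonal projection of rank $m$, with $1\le m\le\polylog n$, and let $0<\delta\le R$. There are at most $(CRm/\delta)^m$ points $u_l$ in the range of $P$, and functions $\chi_l\ge0$ in $\cB(7mL^2/\delta)$, with $\norm{\chi_l}_*\le(CL)^m$ and $\sum_l\chi_l\le1$. Whenever $\norm{Px}\le R$, the quantity
\[
1-\sum_{l:\,\norm{Px-u_l}\le\delta}\chi_l(x)
\]
is negligible.
\end{lemma}
\begin{proof}
Let $q=\lceil L^2\rceil$ and consider the probability density $c_q(\sin t/t)^{2q}$, for which $c_q\le CL$. Its Fourier transform is nonnegative and supported in $[-2q,2q]$. Its mass outside $[-2,2]$ is negligible. Let $V$ be a vector in the range of $P$ whose coordinates are independent with this density.

Put $\eta=\delta/(3\sqrt m)$. Cover the ball of radius $2R$ in the range of $P$ by disjoint cubes $Q_l$ of side $\eta$ and centre $u_l$. Set $\chi_l(x)=\rP(Px+\eta V\in Q_l)$. This is an integral over $Q_l$ of translates of a function with bandwidth $2q\sqrt m/\eta$ and norm $(c_q/\eta)^m$, which gives the stated bounds. If all coordinates of $V$ lie in $[-2,2]$, then $Px+\eta V$ falls in a cube whose centre is within $\delta$ of $Px$.
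\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}

Fix $\sigma=\sigma_k$ and write $e=e^\nu_\sigma$. In this appendix $h=L^6/\Lambda$ and $\delta=\max(\sigma,h)$. We consider $x=y+\sigma Z$ with $y\in\supp\nu$. A statement holds \emph{typically} if it fails with negligible probability in $Z$, uniformly in $y$.

Typically $\zeta(Z)\le L$. By Lemma~\ref{lem:loc}, the posterior then gives negligible mass to the complement of $\Ball(y,4\sigma L)$. So we may restrict the posterior to any set containing this ball, at a negligible cost in $e(x)$.

\paragraph{Step 1: localization.}
Apply Lemma~\ref{lem:pou} with the projection $\Pi$ of Lemma~\ref{lem:secant}, the scale $\delta$ and $R=1+\delta L$. We obtain at most $n^C$ functions $\chi_l\in\cB(CL^2/\delta)$, of norm at most $\polylog n$. Let $o_l\in\supp\nu$ minimize $\norm{\Pi o_l-u_l}$.

Typically $\norm{\Pi Z}\le L$. In that case $\norm{\Pi x-u_l}\le\delta$ implies $\norm{\Pi y-u_l}\le2\delta L$. Hence $\norm{\Pi(y-o_l)}\le4\delta L$ and $\norm{y-o_l}\le8\delta L$.

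It is therefore enough to find, for each $l$, a band-limited $g_l$ with $\norm{g_l}_\infty\le n^C$ such that
\begin{equation}\label{eq:local}
\norm{g_l(x)-e(x)}\le\epsilon\quad\text{typically, for }y\in\supp\nu\cap\Ball(o_l,8\delta L).
\end{equation}
Indeed, $g=\sum_l\chi_lg_l$ is then bounded by $n^C$. By a union bound over $l$, its error in $L^2(p_\sigma^\nu)$ is at most $\epsilon$ plus a negligible term. From now on we translate so that $o_l=0$.

\paragraph{Step 2: the case $\sigma\ge h$.}
Restrict the posterior to $M\cap\Ball(0,12\sigma L)$. Let $\cV$ be the set of vectors $v=y'/\sigma$ with $y'$ in this set. In the variable $v$, the posterior is proportional to $\exp(\ip wv-\norm v^2/2)\,\nu$, where $w=x/\sigma=y/\sigma+Z$ and $y/\sigma\in\cV$.

Choose a projection $P$ of rank $m$ such that $\norm{P^\perp v}\le L^{-3}$ on $\cV$, as follows.
\begin{itemize}
\item If $\sigma\le L^{-6}$, project onto $T_0M$. Then $m=d$ and $\norm{P^\perp v}\le C\sigma L^2$.
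\item Otherwise, project onto a nonzero subspace containing an $L^{-3}$-net of $\cV$. By~\ref{G1} we can take $m\le CL^{4d}$.
\end{itemize}
By~\ref{G1}, Dudley's bound and Gaussian concentration, typically $\sup_{v\in\cV}|\ip Z{P^\perp v}|\le CL^{-2}$. Also $\norm{Pw}\le13L+\sqrt m$ typically.

Apply Lemma~\ref{lem:pou} in the variable $w$, with this projection and radius and with scale $L^{-2}$. We obtain functions $\chi_i'$ and points $u'_i$. Put $S_v=\ip{w-u'_i}v$. If $\norm{Pw-u'_i}\le L^{-2}$, then typically, for all $v\in\cV$,
\[
|S_v|\le|\ip{Pw-u'_i}v|+|\ip{P^\perp y/\sigma}{P^\perp v}|+|\ip Z{P^\perp v}|\le C/L .
\]
The posterior is proportional to $e^{S_v}\varrho_i(dv)$, where the probability measure $\varrho_i\propto\exp(\ip{u'_i}v-\norm v^2/2)\,\nu$ on $\cV$ does not depend on $x$.

By \eqref{eq:arcsin} we may replace $S_v$ by $\mathsf a(8S_v)/8$, at a negligible cost. As a function of $x$, this has norm at most $\frac14$ and bandwidth at most $CL^3/\sigma$. Apply Lemma~\ref{lem:ratio} with the constant functions $F_v=\sigma v$, which have norm at most $2$, and with $q=\lceil L^2\rceil$. We get $F^{(i)}\in\cB(CL^5/\sigma)$ with $\norm{F^{(i)}}_*\le20$ and with negligible error.

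So $g_l=\sum_i\chi_i'F^{(i)}$ satisfies \eqref{eq:local} with negligible $\epsilon$, and $\norm{g_l}_\infty\le20$. Its bandwidth is at most $C(L^5+mL^4)/\sigma$, and its norm is at most $(\polylog n)^m$. Consequently $g\in\cB(\Lambda)$, and
\begin{equation}\label{eq:norms}
\norm g_*\le n^C\quad\text{if }\sigma\le L^{-6},\qquad\norm g_*\le\exp(L^{4d+1})\quad\text{if }\sigma>L^{-6}.
\end{equation}

\paragraph{Step 3: the case $\sigma<h$.}
For $\nu=\mu_n$, take $g_l$ constant and equal to $o_l$. Then \eqref{eq:local} holds with $\epsilon=ChL$.

For $\nu=\mu$, let $\Phi(z)=z+\Psi(z)$ be the chart at the origin, $\pi$ its density and $P$ the projection onto $T_0M$. Put $r=20hL$, $z_0=Py$ and $z_1=Px$. Typically $|z_1-z_0|\le\sigma L$. We may then restrict the posterior to the points $\Phi(z_1+\sigma u)$ with $|u|\le5L$, whose coordinates have norm at most $r$. In the variable $u$ the posterior is proportional to $e^{S_u}\varrho(du)$. Here $\varrho$ is the standard Gaussian law conditioned on $|u|\le5L$, and
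\begin{gather*}
S_u=\sigma^{-1}\ip{x-\Psi(z_1)}{G_u}-\tfrac12\norm{G_u}^2+\log\pi(z_1+\sigma u)-\log\pi(0),\\
G_u=\sigma^{-1}\big(\Psi(z_1+\sigma u)-\Psi(z_1)\big).
\end{gather*}
Define $\Phi^*$, $G^*_u$ and $S^*_u$ by replacing $\Psi$ and $\log\pi$ with their Taylor polynomials at $0$, of degrees $\lceil\beta\rceil-1$ and $\lceil\alpha\rceil-1$. On the ball of radius $r$,
\[
\norm{d\Psi}\le Cr,\qquad\norm{\Psi-\Psi^*}\le Cr^\beta,\qquad\norm{d\Psi-d\Psi^*}\le Cr^{\beta-1},
\]
and the error in $\log\pi$ is at most $Cr^\alpha$. Thus $u\mapsto G_u$ is $Cr$-Lipschitz and $u\mapsto G_u-G_u^*$ is $Cr^{\beta-1}$-Lipschitz. Both maps vanish at $0$ and take values in $(T_0M)^\perp$.

Condition on $PZ$. This fixes $z_1$ and leaves the law of $P^\perp Z$ unchanged. By Dudley's bound and Gaussian concentration, typically
\[
\sup_u|\ip Z{G_u}|\le CL^2r,\qquad\sup_u|\ip Z{G_u-G_u^*}|\le CL^2r^{\beta-1}.
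\]
Moreover $P^\perp x-\Psi(z_1)=\sigma P^\perp Z+\Psi(z_0)-\Psi(z_1)$, and $\norm{\Psi(z_0)-\Psi(z_1)}\le Cr\sigma L$. Substituting these bounds and using $\beta-1\ge\alpha$, we obtain
\[
|S_u|\le CL^2r^{\min(\alpha,1)},\qquad|S_u-S_u^*|\le CL^2r^\alpha+CLr^{\beta+1}/\sigma .
\]
Since $\sigma\ge\Lambda^{-\beta}$, we have $r^\beta/\sigma\le\polylog n$. So both bounds are at most $n^{-c}$.

Let $e^*(x)$ be the mean of $F_u=\Phi^*(z_1+\sigma u)$ under the law proportional to $e^{S^*_u}\varrho(du)$. This law is within $C\sup_u|S_u-S_u^*|$ of the restricted posterior in total variation. The points $\Phi(z_1+\sigma u)$ form a set of diameter at most $C\sigma L\le Cr$. Hence, typically,
\[
\norm{e(x)-e^*(x)}\le Cr^\beta+C\sigma L\sup_u|S_u-S_u^*|\le CL^2r^{\alpha+1}.
\]

The space $T_0M$ and the coefficients of $\Psi^*$ span a subspace of dimension at most $C$. The functions $F_u$ and $S_u^*$ are polynomials in the orthonormal coordinates of $x$ along this subspace. They have bounded degree and coefficients at most $n^C$. Typically all these coordinates are at most $\frac12$ in absolute value.

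Replace each coordinate $l$ by $\mathsf a(l)$. By \eqref{eq:arcsin} this changes $F_u$ and $S^*_u$ negligibly, and places them in $\cB(CL^2)$ with norms at most $n^C$. Apply Lemma~\ref{lem:ratio}. Since $\eta\le n^{-c}$, a constant value of $q$ makes the error smaller than $\Lambda^{-(\alpha+1)}$. We obtain $g_l\in\cB(CL^2)$ with $\norm{g_l}_*\le n^C$, and \eqref{eq:local} holds with $\epsilon=\Lambda^{-(\alpha+1)}\polylog n$. For both choices of $\nu$, the function $g$ lies in $\cB(\Lambda)$ and satisfies \eqref{eq:norms}.

\paragraph{Step 4: conversion into a network.}
Let $\psi(t)=\phi(t+1)-2\phi(t)+\phi(t-1)$. This is the convolution of $\phi''$ with a hat function, so it decays exponentially and is not identically zero. Its Fourier transform is analytic near the real line, so $\hat\psi(\xi_0)\ne0$ for some $\xi_0\ge1$. Then
\[
e^{is}=\hat\psi(\xi_0)^{-1}\int_\R\psi(s/\xi_0-c)\,e^{i\xi_0c}\,dc ,
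\]
and restricting the integral to $|c|\le R$ causes an error of at most $C(1+|s|)/R$.

Let $B_1\ge1$ be the bound on $\norm g_*$ in \eqref{eq:norms}. Insert the truncated formula, with $s=\ip\omega x$, into the Fourier representation of $g$, and take real parts. The norm of $s$ in $L^2(p^\nu_\sigma)$ is at most $\Lambda(1+\sigma)\le n^C$. So with $R=B_1n^C$, the function $g$ is within $\Lambda^{-(\alpha+1)}$ of a mixture of the functions $\psi(\ip{\omega/\xi_0}x-c)$. The mixing measure is $\R^D$-valued and has total variation at most $CB_1R$.

Sample $B_1^4n^C$ terms independently from the normalized total variation measure. Since $\psi$ is bounded, the expected squared $L^2$ error of the resulting sum is at most $\Lambda^{-2(\alpha+1)}$. We fix one realization achieving this bound. Each term consists of three neurons with a common incoming weight of norm at most $\Lambda$.

Finally, place the networks for all $JN\le n^C$ steps side by side. At step $k$, shift the biases of the triples belonging to other steps. Because $\psi$ vanishes at infinity, their contribution in $L^2(p^\nu_{\sigma_k})$ can be made arbitrarily small. The width and the sum of the outgoing norms are at most $\exp(L^{4d+2})$. Summing the squared errors over $k$ and dividing by $N$ costs a factor $J\le CL$. This proves the theorem for $\cN$.

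For $\cN^+$, use this construction only when $\sigma\le L^{-6}$, where $B_1\le n^C$, and set the softmax unit to zero at those steps. For $\sigma>L^{-6}$, move every point of $M$ to the nearest point $o_j$ of an $\epsilon$-net of $M$, with $\epsilon=\Lambda^{-(\alpha+1)}$. The log-likelihood $(\ip x{y'}-\norm{y'}^2/2)/\sigma^2$ changes by at most $C\epsilon(1+\sigma\zeta(Z))/\sigma^2$. So the denoiser typically changes by at most $\epsilon\polylog n$. The denoiser of the discretized measure is a softmax unit of width at most $n^C$, with $v_{j,k}=o_j$ and $\omega'_{j,k}=o_j/\sigma^2$. These weights have norm at most $L^{12}\le\Lambda/2$.\qed

\section{Proofs for Section~\ref{sec:W}}\label{app:W}

We prove Theorem~\ref{thm:W} for $\nu=\mu$ and $\nu=\mu_n$ together. In the second case the sample is held fixed.

\paragraph{Setup.}
Under $\rP$, let $X_0\sim\nu$ and $\theta_t=tX_0+\mathsf B_t$, where $\mathsf B$ is an independent Brownian motion. Let $(\mathcal G_t)$ be the filtration of $\theta$. The process $m_t=\E[X_0|\mathcal G_t]$ is a continuous martingale, and equals $e^\nu_{t^{-1/2}}(\theta_t/t)$ for $t>0$. The innovation $\tilde{\mathsf B}_t=\theta_t-\int_0^tm_s\,ds$ is a $(\mathcal G_t)$-Brownian motion.

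Put $T_j=2^j-1$. Let $j(t)=j$ on $[T_j,T_{j+1})$, and $j(T_J)=J$. The first line of \eqref{eq:sampler} defines $\bar e_k$ and $a_j$ as functions of the path $\theta$. Put
\[
\delta_t=\bar e_k-m_t\quad\text{on }[t_k,t_{k+1}),\qquad
G_t=\exp\Big(\int_0^t\ip{\delta_s}{d\tilde{\mathsf B}_s}-\frac12\int_0^t\norm{\delta_s}^2ds\Big).
\]
The process $\delta$ is bounded. By Girsanov's theorem, under $\mathbb Q=G_{T_J}\rP$ the sequence $(\theta_{t_k})$ has the law of the sampler. In particular $a_J\sim\hat\mu_f$ under $\mathbb Q$.

Let $\Delta_k=\norm{f_k(\theta_{t_k}/t_k)-m_{t_k}}$, and put $\varepsilon^2=\cE_\nu(f)+2^{-J}$. Since $\Delta_0\le1$, we have $\frac1N\sum_{k\ge0}\E\Delta_k^2\le\varepsilon^2$. Define the stopping time
\[
\tau=T_J\wedge\inf\big\{t:\ G_t\ge2\ \text{ or }\ \norm{m_t-a_{j(t)}}\ge\rho_{j(t)}\big\}.
\]
By continuity $G_\tau\le2$. If $t_k<\tau$, then $m_{t_k}$ lies in the ball onto which we project, so
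\begin{equation}\label{eq:contract}
\norm{\bar e_k-m_{t_k}}\le\Delta_k .
\end{equation}
Each step has length $(\log2)/N$ under the measure $dt/(1+t)$. Also $\sum_k\E\norm{m_{t_{k+1}}-m_{t_k}}^2\le1$, by orthogonality of martingale increments. Therefore
\begin{equation}\label{eq:energy}
\sum_{j<J}\epsilon_j\le C\varepsilon^2,\qquad\text{where }\ \epsilon_j=\E\int_{T_j}^{T_{j+1}}\ind_{t<\tau}\norm{\delta_t}^2\frac{dt}{1+t}.
\end{equation}

Let $\cA$ be the event that $\norm{m_t-X_0}\le\rho_{j(t)}/8$ for all $t\le T_J$. On the first block this inequality is trivial. For $j\ge1$ we have $T_{j+1}\le3T_j$. By L\'evy's maximal inequality for the seminorm $\zeta$ and Lemma~\ref{lem:secant}, $\zeta(\mathsf B_t/\sqrt t)\le L/100$ throughout $[T_j,T_{j+1}]$, except with negligible probability. Lemma~\ref{lem:loc} then shows that $\rP(\cA^c)$ is negligible.

Let $\tilde\nu$ be the law of $X_0$ under $G_\tau\rP$. We compare it first with $\hat\mu_f$ and then with $\nu$.

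\paragraph{From the sampler to $\tilde\nu$.}
The point $a_{j(\tau)}$ is $\mathcal G_\tau$-measurable, so it has the same law under $\mathbb Q$ and under $G_\tau\rP$. We always have $\norm{a_{j+1}-a_j}\le\rho_j$. Hence $\norm{a_J-a_{j(\tau)}}\le4\rho_{j(\tau)}$.

Next, $\norm{a_{j(\tau)}-m_\tau}\le3\rho_{j(\tau)}$. Inside a block this follows from the continuity of $m$. If $\tau=T_j$ with $j\ge1$, then both $m_\tau$ and $a_j$ are within $\rho_{j-1}$ of $a_{j-1}$. Also $\norm{m_\tau-X_0}$ is at most $\rho_{j(\tau)}$ on $\cA$, and at most $2$ everywhere. Using the triangle inequality through the law of $a_{j(\tau)}$, and $G_\tau\le2$, we get
\begin{equation}\label{eq:first}
W_2^2(\hat\mu_f,\tilde\nu)\le C\,\E\rho_{j(\tau)}^2+C\,\rP(\cA^c).
\end{equation}

The event $\{\tau=T_J\}$ contributes at most $L^22^{-J}$ to $\E\rho_{j(\tau)}^2$, and the contribution of $\cA^c$ is negligible. There remain two reasons for stopping in a block $j<J$.

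The first is that $G_\tau=2$. By It\^o's isometry,
\[
\rP\big(j(\tau)=j,\ G_\tau=2\big)\le\E(G_{\tau\wedge T_{j+1}}-1)^2\le4\sum_{i\le j}2^{i+1}\epsilon_i .
\]
Multiplying by $\rho_j^2=L^22^{-j}$ and summing over $j$ gives at most $CL^2\varepsilon^2$, by \eqref{eq:energy}.

The second is that $\norm{m_\tau-a_j}\ge\rho_j$. This is impossible for $j=0$, since $\norm{m_\tau}\le1$. For $j\ge1$ and $k\in I_{j-1}$, on $\cA$ we have $\norm{m_{t_k}-m_\tau}\le(\rho_{j-1}+\rho_j)/8\le\rho_j/2$. Since $a_j$ is the average of the $\bar e_k$ over $I_{j-1}$, inequality \eqref{eq:contract} then forces $\frac1N\sum_{k\in I_{j-1}}\Delta_k\ge\rho_j/2$. By Markov's inequality, $\rho_j^2$ times the probability of this event is at most $\frac4N\sum_{k\in I_{j-1}}\E\Delta_k^2$. The sum over $j$ is at most $4\varepsilon^2$.

Substituting into \eqref{eq:first} gives
\begin{equation}\label{eq:part1}
W_2^2(\hat\mu_f,\tilde\nu)\le CL^2\varepsilon^2 .
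\end{equation}

\paragraph{From $\tilde\nu$ to $\nu$.}
For a bounded test function $\varphi$, let $v_j=\E\Var(\varphi(X_0)|\mathcal G_{T_j})$. The increment $G_{\tau\wedge T_{j+1}}-G_{\tau\wedge T_j}$ is orthogonal to every bounded $\mathcal G_{T_j}$-measurable variable. Its second moment is at most $2^{j+3}\epsilon_j$. Therefore
\begin{align}
\int\varphi\,d(\tilde\nu-\nu)&=\sum_{j<J}\E\Big[\big(G_{\tau\wedge T_{j+1}}-G_{\tau\wedge T_j}\big)\big(\varphi(X_0)-\E[\varphi(X_0)|\mathcal G_{T_j}]\big)\Big]\notag\\
&\le C\varepsilon\Big(\sum_{j<J}2^jv_j\Big)^{1/2}.\label{eq:dual}
\end{align}

If $\varphi$ is $1$-Lipschitz on $\R^D$, then $v_j\le\E\norm{X_0-m_{T_j}}^2\le CL2^{-j}$, by Lemmas~\ref{lem:secant} and~\ref{lem:loc}. Kantorovich duality gives $W_1(\tilde\nu,\nu)\le CL\varepsilon$. Together with \eqref{eq:part1}, this proves the claim for $\mu_n$.

For $\nu=\mu$, \eqref{eq:poinc} and~\ref{G3} give $v_j\le C2^{-j}\int|\nabla\varphi|^2d\mu$. Peyre's inequality~\cite{peyre} states that on a connected Riemannian manifold
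\[
W_2(\tilde\nu,\mu)\le2\sup\Big\{\int\varphi\,d(\tilde\nu-\mu):\ \int|\nabla\varphi|^2d\mu\le1\Big\},
\]
where $W_2$ is taken for the geodesic distance. The geodesic distance dominates the Euclidean one. If $M$ is not $C^\infty$, we apply the inequality to a smooth metric within a factor $2$ of the induced one, which changes only the constant. By \eqref{eq:dual}, $W_2^2(\tilde\nu,\mu)\le CJ\varepsilon^2$. Together with \eqref{eq:part1}, this proves the claim for $\mu$.\qed

\end{document}
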